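\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Ct}{C_{\mathrm{tr}}}

\begin{document}

\title[A Two-Sweep Iteration for Boltzmann Transport]{Analysis of a Two-Sweep Iteration for the Poly-Energetic Linear Boltzmann Transport Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study iterative solvers for the space-angle-energy discontinuous Galerkin discretisation of the poly-energetic linear Boltzmann transport equation, with a total cross-section bounded above and away from zero. Houston, Hubbard and Radley proved that source iteration contracts by a poly-energetic scattering ratio $c$, a bound which degenerates as $c\to1$. We construct a preconditioned Richardson iteration which, for every $c\le1$, reduces the error by a factor $\varepsilon$ in $O(\sqrt{\Lambda/(1-\eta^2)}\,\log(1/\varepsilon))$ steps. Here $\eta$, assumed to be less than one, bounds only the anisotropic part of the scattering operator, and $\Lambda$ is the largest contrast of the total cross-section within an energy group. Each step uses two transport solves, two diffusion solves and element-wise collision solves, all taken to be exact. On polytopic meshes of uniformly star-shaped elements, the implied constant is independent of the mesh sizes, the polynomial degrees, the optical thickness and the absorption. No symmetry of the energy transfer is required. Under the same hypotheses we derive two-sided \emph{a posteriori} bounds for the solver error whose constants remain bounded as the absorption vanishes.
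\end{abstract}

\maketitle

\section{Introduction}

Calculations of photon and neutron transport rest on the linear Boltzmann transport equation, whose unknown depends on position, direction and energy. Discretisations such as the discontinuous Galerkin finite element method (DGFEM) of \cite{HHRSW} lead to very large nonsymmetric linear systems. The basic solver is \emph{source iteration}, which lags the scattering term and inverts what remains by transport sweeps; see the survey \cite{AL}.

Houston, Hubbard and Radley \cite{HHR} analysed this solver for the poly-energetic DGFEM. They proved that, for all meshes and polynomial degrees, each step reduces the error by the factor $c=\sqrt{q_\beta q_\gamma}$ recalled in \eqref{eq:c} below, and they gave an \emph{a posteriori} bound for the solver error. Both results draw on absorption. The resulting bound on the number of iterations grows like $(1-c)^{-1}$, nothing is guaranteed for $c=1$, and the constant in the \emph{a posteriori} bound blows up as the effective absorption tends to zero.

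The usual remedy is diffusion-synthetic acceleration (DSA) \cite{Alcouffe,AL,WWM}, whose extension to poly-energetic problems is left as future work in \cite{HHR}. For mono-energetic problems with isotropic scattering, its theory has advanced considerably. Discontinuous Galerkin schemes with optically thick cells are treated in \cite{Haut} and, uniformly over polytopic meshes and polynomial degrees, by Calloo, Evans, Madiot and Pryer \cite{CEMP}. For the continuous problem and its conforming even-parity discretisations, Schlottbom has established the Fourier bound of about $0.2247c$ in heterogeneous slabs \cite{S1} and in convex domains with constant total cross-section \cite{S2}. For a variable total cross-section and $c=1$, the bound in \cite{S2} differs from one by an amount inversely proportional to the contrast. The arguments of \cite{CEMP,S1,S2} use the self-adjointness of the iteration for the scalar flux, which is generally lost when particles change energy.

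For anisotropic scattering, DSA is known to lose its effectiveness as the kernel becomes forward-peaked \cite{AL}. Subspace corrections and residual minimisation are developed for the mono-energetic case in \cite{DPS,BS}, where the proven rate is that of source iteration. A different line of work alternates between the streaming and collision operators \cite{AT}, in the manner of the Peaceman--Rachford method \cite{PR,LM} and the Hermitian/skew-Hermitian splitting \cite{BGN}. We are not aware of a previous bound for the poly-energetic DGFEM which is uniform both in the discretisation and as $c\to1$.

In this article we prove such a bound, allowing anisotropic kernels and nonsymmetric energy transfer. Suppose that the total cross-section is bounded above and away from zero, with contrast at most $\Lambda$ in each energy group. Suppose also that $c\le1$, that the anisotropic part of the scattering operator has norm at most $\eta<1$, and that the spatial elements are uniformly star-shaped. Our main result, Theorem~\ref{thm:main}, gives a preconditioned Richardson iteration with explicit parameters whose contraction factor is at most
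\[
 \Big(1-\frac{1}{C}\sqrt{\frac{1-\eta^2}{\Lambda}}\,\Big)^{1/2},
\]
where $C$ depends only on the dimension and on the shapes of the domain and the elements. Thus the scattering ratio drops out, while anisotropy and contrast enter the iteration count only through a square root. Theorem~\ref{thm:apost} gives the accompanying \emph{a posteriori} bounds. The idea is to split streaming from collisions with an \emph{operator} as the splitting parameter. This operator contains a diffusion solve, and the streaming step, which is then no longer a sweep, is replaced by one adjoint and one forward sweep.

Two simpler improvements of the factor $c$ come out of the same analysis. For $c<1$, a Peaceman--Rachford iteration attains $c/(1+\sqrt{1-c^2})$, regardless of the element shapes and the contrast (Proposition~\ref{prop:local}). For $\eta<c\le1$ and uniformly star-shaped elements, source iteration itself has a discretisation-independent rate strictly below $c$ (Corollary~\ref{cor:si}).

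Sections~\ref{sec:model} and \ref{sec:disc} describe the problem and the DGFEM. Section~\ref{sec:analysis} contains the iterations and their analysis, Section~\ref{sec:impl} explains how a step is carried out, and Section~\ref{sec:concl} discusses the limitations of the results.

\section{Model Problem}\label{sec:model}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz polytope of diameter $L$. Let $\Sp$ be the unit sphere, with its measure normalised to have mass one, and let $\En$ be a bounded energy interval. We seek $u(x,\mu,E)$ such that
\begin{equation}\label{eq:lbte}
 \mu\cdot\nabla u+\sigma u=S[u]+f\quad\text{in }\Omega\times\Sp\times\En,
\end{equation}
with $u=g_D$ on the inflow boundary. Here
\[
 S[u](x,\mu,E)=\int_\En\int_\Sp\theta(x,\mu'\cdot\mu,E'\to E)\,u(x,\mu',E')\dd\mu'\dd E'
\]
with $\theta\ge0$; up-scattering is permitted. The total cross-section is $\sigma=\alpha+\beta$, where $\alpha(x,E)\ge0$ is the absorption cross-section, and
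\begin{align*}
 \beta(x,E)&=\int_\En\int_\Sp\theta(x,\mu\cdot\mu',E\to E')\dd\mu'\dd E',\\
 \gamma(x,E)&=\int_\En\int_\Sp\theta(x,\mu'\cdot\mu,E'\to E)\dd\mu'\dd E'.
\end{align*}
The scattering ratio of \cite{HHR} is
\begin{equation}\label{eq:c}
 c=\sqrt{q_\beta q_\gamma},\qquad q_\beta=\sup\frac\beta\sigma,\qquad q_\gamma=\sup\frac\gamma\sigma .
\end{equation}
Throughout the article we assume that
\begin{equation}\label{eq:standing}
 0<\sigma_{\min}\le\sigma\le\sigma_{\max}<\infty,\qquad c\le1 .
\end{equation}
No positive lower bound is imposed on the effective absorption $\overline\alpha=\alpha+\frac12(\beta-\gamma)$.

Write $(\cdot,\cdot)$ for the $L_2$ inner product in $(x,\mu,E)$, and set $\|v\|_\sigma^2=(\sigma v,v)$ and $s(w,v)=(S[w],v)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sbound}
 |s(w,v)|\le(\beta w,w)^{1/2}(\gamma v,v)^{1/2}\le c\,\|w\|_\sigma\|v\|_\sigma .
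\end{equation}
Let $Pv=\int_\Sp v\dd\mu$ be the scalar flux and $Q=I-P$. The integral of $\theta$ over either direction does not depend on the other, so
\begin{equation}\label{eq:decouple}
 s(Pw,Qv)=s(Qw,Pv)=0 .
\end{equation}
We denote by $\eta\in[0,c]$ any number such that, for all $w$ and $v$,
\begin{equation}\label{eq:eta}
 |s(Qw,Qv)|\le\eta\,\|Qw\|_\sigma\|Qv\|_\sigma .
\end{equation}

\begin{remark}
The choice $\eta=c$ is always admissible, but $\eta$ may stay away from one when $c=1$. If $\theta\ge\delta\overline\theta$ with $0\le\delta\le1$, where $\overline\theta$ is the angular mean of $\theta$, then \eqref{eq:sbound} applied to $\theta-\delta\overline\theta$ gives $\eta=(1-\delta)c$. In particular, $\eta=0$ for isotropic kernels, whatever the energy transfer. If $\theta$ is the product of a function of $(x,E',E)$ and a Henyey--Greenstein phase function with parameter $g_0\in(-1,1)$, one may take $\eta=|g_0|c$.
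\end{remark}

\section{Discretisation}\label{sec:disc}

We use the DGFEM of \cite{HHRSW,HHR}, written in terms of jumps and averages.

\subsection{Spatial discretisation}

Let $\mathcal T_\Omega$ be a finite partition of $\Omega$ into Lipschitz polytopes $K$ of diameter $h_K$. Let $V_\Omega$ consist of the functions which are polynomials of total degree at most $p\ge0$ on each $K$. We regard $\R^d\setminus\overline\Omega$ as one further cell, on which discrete functions vanish, and from now on spatial integrals in $(\cdot,\cdot)$ extend over $\R^d$.

Let $\Gamma$ be the union of all interior and boundary faces. Each face separates two cells, labelled $1$ and $2$, and carries the unit normal $n$ pointing from $1$ to $2$. In terms of the two traces, $[v]=v_1-v_2$ and $\{v\}=\frac12(v_1+v_2)$. The inner product and norm of $L_2(\Gamma\times\Sp\times\En)$ are $(\cdot,\cdot)_\Gamma$ and $\|\cdot\|_\Gamma$, and $\nabla_h$ is the cell-wise gradient. The following assumption is made only where it is cited.

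\begin{assumption}\label{ass:mesh}
There is a $\varrho>0$ such that each $K\in\mathcal T_\Omega$ is star-shaped with respect to a ball $B(x_K,\varrho h_K)$.
\end{assumption}

The number of faces, their sizes and the relative sizes of neighbouring elements are unrestricted.

\subsection{Angular and energetic discretisation}

The space $V_\Sp$ is obtained by meshing each face of the cube $[-1,1]^d$ and mapping discontinuous polynomials of degree $q\ge0$ radially to $\Sp$. We use only that $V_\Sp$ is finite-dimensional and contains the indicator functions of the $2d$ patches $\{\mu\in\Sp:\pm\mu_i=|\mu|_\infty\}$.

The interval $\En$ is divided into finitely many groups $I_g$, and $V_\En$ consists of the functions which are polynomials of degree at most $r\ge0$ on each group. Let $\sigma_g^-$ and $\sigma_g^+$ be the infimum and supremum of $\sigma$ on $\Omega\times I_g$. The \emph{contrast} is
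\[
 \Lambda=\max_g\frac{\sigma_g^+}{\sigma_g^-}\le\frac{\sigma_{\max}}{\sigma_{\min}} .
\]

\subsection{Discontinuous Galerkin method}

Set $V_h=V_\Omega\otimes V_\Sp\otimes V_\En$ and $W_h=PV_h=V_\Omega\otimes V_\En\subset V_h$. With $j(w,v)=\frac12(|\mu\cdot n|[w],[v])_\Gamma$, the upwind streaming form is
\begin{align}
 t(w,v)&=-(w,\mu\cdot\nabla_hv)+(\mu\cdot n\{w\},[v])_\Gamma+j(w,v)\label{eq:t1}\\
 &=(\mu\cdot\nabla_hw,v)-(\mu\cdot n[w],\{v\})_\Gamma+j(w,v).\label{eq:t2}
\end{align}
The two expressions agree, by integration by parts, whenever $w\in V_h$ and $v$ is cell-wise $H^1$ in space; $v$ need not vanish outside $\Omega$. Averaging them gives
\begin{equation}\label{eq:tpos}
 t(v,v)=j(v,v)=:|v|_J^2\qquad\text{for all }v\in V_h .
\end{equation}
Let $a(w,v)=t(w,v)+(\sigma w,v)$. The discrete solution $u_h\in V_h$ is defined by
\begin{equation}\label{eq:dg}
 a(u_h,v)=s(u_h,v)+\ell(v)\qquad\text{for all }v\in V_h,
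\end{equation}
where $\ell(v)$ is the sum of $(f,v)$ and the integral of $|\mu\cdot n|g_Dv$ over the inflow boundary.

\section{Analysis of Iterative Solvers}\label{sec:analysis}

We first recall the result to be improved. Set $\tn v_a^2=a(v,v)$ and, when $\overline\alpha\ge0$, $\tn v_{DG}^2=(\overline\alpha v,v)+|v|_J^2$. By \eqref{eq:sbound} and \eqref{eq:tpos},
\begin{equation}\label{eq:dgcoer}
 \tn v_{DG}^2\le a(v,v)-s(v,v).
\end{equation}
Source iteration is defined by $a(u_h^{(n+1)},v)=s(u_h^{(n)},v)+\ell(v)$ for all $v\in V_h$. For any iteration we write $e^{(n)}=u_h-u_h^{(n)}$. Assuming $\inf\overline\alpha>0$, it is proved in \cite[Section~4.1]{HHR} that source iteration satisfies
\begin{equation}\label{eq:HHR}
 \tn{e^{(n+1)}}_a\le c\,\tn{e^{(n)}}_a,\qquad
 \tn{e^{(n+1)}}_{DG}\le\sqrt{r_\gamma}\,\big\|\sqrt\beta\,(u_h^{(n+1)}-u_h^{(n)})\big\|_{L_2},
\end{equation}
where $r_\gamma=\sup\gamma/\overline\alpha$.

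Our sweeps employ an artificial cross-section $\tau(x,E)$, bounded above and away from zero, which will be chosen for each method. We equip $V_h$ with the inner product $\ip wv=(\tau w,v)$ and its norm $\|\cdot\|$. Adjoints refer to this inner product, in which $P$ and $Q$ are orthogonal projections. For a self-adjoint positive definite operator $M$ we write $\|v\|_M^2=\ip{Mv}v$. Define $T,H:V_h\to V_h$ and $F\in V_h$ by
\[
 \ip{Tw}v=t(w,v),\qquad\ip{Hw}v=(\sigma w,v)-s(w,v),\qquad\ip Fv=\ell(v).
\]
Then \eqref{eq:dg} reads $(T+H)u_h=F$. By \eqref{eq:tpos}, $I+T$ is invertible, and its inverse is a transport solve with cross-section $\tau$.

\begin{lemma}\label{lem:H}
If $0<k_-\le\tau/\sigma\le k_+$, then for all $v\in V_h$
\[
 2\ip{Hv}v\ge k_-\|Hv\|^2+k_+^{-1}\big((1-c^2)\|Pv\|^2+(1-\eta^2)\|Qv\|^2\big).
\]
\end{lemma}

\begin{proof}
Define $\hat S:V_h\to V_h$ by $(\sigma\hat Sw,v)=s(w,v)$. By \eqref{eq:decouple} it commutes with $P$, so \eqref{eq:sbound} and \eqref{eq:eta} give
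\begin{equation}\label{eq:Shat}
 \|\hat Sv\|_\sigma^2\le c^2\|Pv\|_\sigma^2+\eta^2\|Qv\|_\sigma^2 .
\end{equation}
Hence
\begin{align*}
 2\ip{Hv}v&=\|v-\hat Sv\|_\sigma^2+\|v\|_\sigma^2-\|\hat Sv\|_\sigma^2\\
 &\ge\|v-\hat Sv\|_\sigma^2+(1-c^2)\|Pv\|_\sigma^2+(1-\eta^2)\|Qv\|_\sigma^2 .
\end{align*}
It remains to use $\sigma\ge\tau/k_+$ and
$\|Hv\|^2=(\sigma(v-\hat Sv),Hv)\le k_-^{-1/2}\|v-\hat Sv\|_\sigma\|Hv\|$.
\end{proof}

The next identity takes the place of symmetry in our analysis.

\begin{lemma}\label{lem:id}
Let $Y$ be self-adjoint and positive definite on $V_h$. Then $I+HY$ is invertible. Given $e\in V_h$, set $z=(I+HY)^{-1}(T+H)e$ and $e'=e-Yz$. Then $z=Te+He'$ and
\begin{equation}\label{eq:id}
 \mathcal N(e):=\ip z{(I+YT)e}=|e|_J^2+\ip{He'}{e'}+\|z\|_Y^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $I+HY=(Y^{-1}+H)Y$, and $Y^{-1}+H$ is invertible because $\ip{Hv}v\ge0$. The relation $z=Te+He'$ is a rearrangement of the definition of $z$. Since $e=e'+Yz$, it gives
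\[
 \ip ze=|e|_J^2+\ip{He'}{e'}+\ip{He'}{Yz}.
\]
Adding $\ip z{YTe}=\ip{Te}{Yz}$ and using $Te+He'=z$ again proves \eqref{eq:id}.
\end{proof}

\subsection{An alternating iteration}

The choice $Y=I$ leads to the Peaceman--Rachford method. The proof below is the classical argument, cf.\ \cite{LM,BGN}, combined with Lemma~\ref{lem:H}.

\begin{proposition}\label{prop:local}
Let $c<1$ and $\tau=\sqrt{1-c^2}\,\sigma$. On any mesh, the iteration
\[
 u_h^{(n+1)}=u_h^{(n)}+2(I+T)^{-1}(I+H)^{-1}\big(F-(T+H)u_h^{(n)}\big)
\]
satisfies
\[
 \|(I+T)e^{(n+1)}\|\le\frac{c}{1+\sqrt{1-c^2}}\,\|(I+T)e^{(n)}\| .
\]
\end{proposition}

\begin{proof}
Let $k=\sqrt{1-c^2}$. Lemma~\ref{lem:H} gives $2\ip{Hv}v\ge k(\|Hv\|^2+\|v\|^2)$. Thus \eqref{eq:dg} is uniquely solvable, and $(1+k)\|(I-H)v\|^2\le(1-k)\|(I+H)v\|^2$. Lemma~\ref{lem:id} with $Y=I$ and $e=e^{(n)}$ gives
\[
 (I+T)e^{(n+1)}=(I+T)e-2z=(I-H)e',\qquad(I+H)e'=(I-T)e .
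\]
Finally, $\|(I-T)e\|\le\|(I+T)e\|$ by \eqref{eq:tpos}, and $\sqrt{(1-k)/(1+k)}=c/(1+k)$.
\end{proof}

This lowers the bound on the iteration count from order $(1-c)^{-1}$ to order $(1-c)^{-1/2}$. To remove the dependence on $c$, we build a diffusion operator into $Y$.

\subsection{The diffusion operator}

For the rest of the article $\tau$ is independent of $x$ and is a positive constant on each energy group. We also use $\ip\cdot\cdot$ and $\|\cdot\|$ for functions on $\R^d\times\Sp\times\En$. Let $\overline\mu=\int_\Sp|\mu\cdot n|\dd\mu\in(0,1)$, which does not depend on the unit vector $n$. For $\xi,\zeta\in W_h^d$ and cell-wise $H^1$ functions $w$, set
\begin{align*}
 b(\zeta,w)&=-(\zeta,\nabla_hw)+(\{\zeta\}\cdot n,[w])_\Gamma=(\nabla_h\cdot\zeta,w)-([\zeta]\cdot n,\{w\})_\Gamma,\\
 m(\xi,\zeta)&=d\,(\tau\xi,\zeta)+\frac1{2\overline\mu}([\xi]\cdot n,[\zeta]\cdot n)_\Gamma .
\end{align*}
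For $w\in W_h$, define $\xi_w\in W_h^d$ and $Dw\in W_h$ by
\begin{equation}\label{eq:D}
 m(\xi_w,\zeta)=b(\zeta,w),\qquad\ip{Dw}v=b(\xi_w,v)+j(w,v)
\end{equation}
for all $\zeta\in W_h^d$ and $v\in W_h$. Thus $\tau D$ is a mixed discretisation of $-\nabla\cdot(d\tau)^{-1}\nabla$, with partial-current fluxes of the kind used in \cite{WWM}. Since $b(\xi_w,v)=m(\xi_v,\xi_w)$, the operator $D$ is self-adjoint, and
\begin{equation}\label{eq:Dnorm}
 \ip{Dw}w=\frac{\overline\mu}2\|[w]\|_\Gamma^2+\sup_{0\ne\zeta\in W_h^d}\frac{b(\zeta,w)^2}{m(\zeta,\zeta)} .
\end{equation}
If this vanishes, then $[w]=0$ on $\Gamma$, and the choice $\zeta=\nabla_hw$ shows that $w=0$. Hence $D$ is positive definite.

We now fix
\begin{equation}\label{eq:YZX}
 Y=I+D^{-1}P,\qquad Z=Y^{-1},\qquad X=(I+T^*)Z(I+T),
\end{equation}
and introduce the discrete graph norm
\[
 \tn v^2=\|Tv\|^2+\|Qv\|^2+|v|_J^2 .
\]
We have $0<Z\le I\le Y$. Both $Y$ and $Z$ commute with $P$ and act as the identity on $QV_h$. For $\phi,w,y\in W_h$, the Cauchy--Schwarz inequality gives
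\[
 \ip\phi y=\ip{\phi-w}y+\ip wy\le(\|\phi-w\|^2+\|w\|_D^2)^{1/2}\|y\|_Y .
\]
Taking $y=Z\phi$, we obtain
\begin{equation}\label{eq:Kfun}
 \|\phi\|_Z^2\le\|\phi-w\|^2+\|w\|_D^2\qquad\text{for all }\phi,w\in W_h .
\end{equation}

\begin{lemma}\label{lem:div}
For all $v\in V_h$, we have $\|PTv\|_{D^{-1}}^2\le\|Qv\|^2+|v|_J^2$.
\end{lemma}

\begin{proof}
Let $\xi=P(\mu v)\in W_h^d$ and, on $\Gamma$, let $\chi=P(|\mu\cdot n|[v])$. For $w\in W_h$, \eqref{eq:t1} and \eqref{eq:Dnorm} give
\[
 \ip{PTv}w=b(\xi,w)+\tfrac12(\chi,[w])_\Gamma\le\Big(m(\xi,\xi)+\frac1{2\overline\mu}\|\chi\|_\Gamma^2\Big)^{1/2}\|w\|_D .
\]
The functions $\sqrt d\,\mu_i$ are orthonormal on $\Sp$ and have mean zero. The functions $1$ and $\operatorname{sign}(\mu\cdot n)$ are orthogonal for the weight $|\mu\cdot n|$, and each has squared norm $\overline\mu$. Bessel's inequality therefore gives, pointwise,
\[
 d|\xi|^2\le P\big((Qv)^2\big),\qquad\chi^2+([\xi]\cdot n)^2\le\overline\mu\,P\big(|\mu\cdot n|[v]^2\big).
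\]
Hence $m(\xi,\xi)+\frac1{2\overline\mu}\|\chi\|_\Gamma^2\le\|Qv\|^2+|v|_J^2$, and we take $w=D^{-1}PTv$.
\end{proof}

\begin{lemma}\label{lem:upper}
For all $v\in V_h$, we have $\tn v^2\le5\|v\|_X^2$ and $\|(I+YT)v\|_Z\le3\|v\|_X$.
\end{lemma}

\begin{proof}
Let $y=(I+T)v$, so that $\|v\|_X^2=\|Py\|_Z^2+\|Qy\|^2$. By Lemma~\ref{lem:div} and the relation $Qv=Qy-QTv$,
\begin{align*}
 2\ip{PTv}{Py}&\le\|Py\|_Z^2+\|PTv\|_Y^2\le\|Py\|_Z^2+\|PTv\|^2+\|Qv\|^2+|v|_J^2,\\
 2\ip{QTv}{Qy}&=\|Qy\|^2+\|QTv\|^2-\|Qv\|^2 .
\end{align*}
The left-hand sides sum to $2\ip{Tv}y=2|v|_J^2+2\|Tv\|^2$. Therefore
\[
 |v|_J^2+\|Tv\|^2\le\|v\|_X^2 .
\]
Moreover, $v=y-Tv$ gives $\|Qv\|^2\le\|v\|_Z^2\le2\|v\|_X^2+2\|Tv\|^2$. The first assertion follows. Using these bounds and Lemma~\ref{lem:div} once more,
\begin{align*}
 \|(I+YT)v\|_Z^2&=\|v\|_Z^2+2|v|_J^2+\|Tv\|_Y^2\\
 &\le\|v\|_Z^2+\|Qv\|^2+3|v|_J^2+\|Tv\|^2\\
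 &\le4\|v\|_X^2+3|v|_J^2+5\|Tv\|^2\le9\|v\|_X^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Control of the scalar flux}

When $c=1$, collisions need not damp $Pv$, which must then be controlled through streaming. This is the only part of the analysis in which the shape of the elements matters.

Let $\Pi$ be the orthogonal projection of $L_2(\R^d)$ onto $V_\Omega$. Degree-independent trace bounds for $\Pi$ are given in \cite{MW} for simplices and in \cite[Section~3.3]{CLM} for star-shaped elements. We include a proof of the version we need, which also covers the exterior cell.

\begin{lemma}\label{lem:trace}
Let Assumption~\ref{ass:mesh} hold. There is a constant $\Ct$, depending only on $d$, $\varrho$ and $\Omega$, and invariant under dilations of $\Omega$, such that for all $\psi\in H^1(\R^d)$ the error $\epsilon=\psi-\Pi\psi$ satisfies
\[
 \int_\Gamma(\epsilon_1^2+\epsilon_2^2)\le\Ct\,\|\epsilon\|_{L_2(\R^d)}\|\nabla\psi\|_{L_2(\R^d)} .
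\]
\end{lemma}

\begin{proof}
In this proof $\|\cdot\|_U$ is the unweighted norm of $L_2(U)$. On $\partial K$ the outward normal satisfies $(x-x_K)\cdot n_K\ge\varrho h_K$. The polynomial $(x-x_K)\cdot\nabla\Pi\psi$ has degree at most $p$, so it is orthogonal to $\epsilon$ on $K$. The divergence theorem gives
\[
 \varrho h_K\|\epsilon\|_{\partial K}^2\le d\|\epsilon\|_K^2+2\int_K\epsilon\,(x-x_K)\cdot\nabla\psi\le(dC_P+2)h_K\|\epsilon\|_K\|\nabla\psi\|_K .
\]
Here we used the Poincar\'e inequality $\|\epsilon\|_K\le\inf_{k\in\R}\|\psi-k\|_K\le C_Ph_K\|\nabla\psi\|_K$, in which $C_P$ depends only on $d$ and $\varrho$ \cite[Lemma~4.3.8]{BrS}. Summation over $K$ bounds all traces taken from within $\Omega$.

On the exterior cell $\epsilon=\psi$. With $A=\|\psi\|_{\R^d\setminus\Omega}$ and $G=\|\nabla\psi\|_{\R^d}$, it remains to show that $\|\psi\|_{\partial\Omega}^2\le CAG$. This inequality is invariant under dilations, so we may assume that $\overline\Omega$ lies in the open unit ball $B$. The trace inequality \cite[Theorem~1.6.6]{BrS} on the Lipschitz set $U=B\setminus\overline\Omega$ gives
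\[
 \|\psi\|_{\partial\Omega}^2\le C\big(\|\psi\|_U\|\nabla\psi\|_U+\|\psi\|_U^2\big)\le C\big(AG+\|\psi\|_U^2\big).
\]
Let $U'=U+2\mathbf e_1\subset\{1<x_1<3\}$. For almost every $x$ with $x_1>1$, we have $\psi(x)^2\le2\int_1^\infty|\psi\,\partial_1\psi|\dd x_1$, and hence $\|\psi\|_{U'}^2\le4AG$. Translation gives $\|\psi\|_U\le\|\psi\|_{U'}+2G$. Thus
\[
 \|\psi\|_U^2\le\|\psi\|_U\|\psi\|_{U'}+2AG\le\tfrac12\|\psi\|_U^2+4AG,
\]
so $\|\psi\|_U^2\le8AG$, which completes the proof.
\end{proof}

\begin{remark}\label{rem:convex}
If $\Omega$ is convex, integration along the disjoint outward normal rays gives $\|\psi\|_{\partial\Omega}^2\le2AG$. If the elements are convex too, then $C_P=1/\pi$ is admissible \cite{Beb}, and we may take $\Ct=2+(2+d/\pi)/\varrho$.
\end{remark}

Integrating Lemma~\ref{lem:trace} over angle and energy, we obtain
\begin{equation}\label{eq:trace}
 \|\epsilon_1\|_\Gamma^2+\|\epsilon_2\|_\Gamma^2\le\Ct\|\epsilon\|\,\|\tau^{-1}\nabla\varphi\|,\qquad\epsilon=\varphi-\Pi\varphi,
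\end{equation}
for all $\varphi\in H^1(\R^d)\otimes V_\Sp\otimes V_\En$. We set
\[
 C_*=3d^2(1+\Ct)^2 .
\]
The test function in the next proof is a discrete version of one used in the theory of hypocoercivity \cite{DMS}. A comparison with a whole-space problem also underlies the analysis in \cite{S2}.

\begin{lemma}\label{lem:macro}
Let Assumption~\ref{ass:mesh} hold, and let $\tau_{\max}=\max\tau$. For all $v\in V_h$,
\[
 \|v\|_X^2\le C_*\tn v^2,\qquad\|v\|^2\le C_*(1+\tau_{\max}^2L^2)\tn v^2 .
\]
\end{lemma}

\begin{proof}
Let $\phi=Pv$ and, for each $E$, let $\psi$ solve $\psi-\tau^{-2}\Delta\psi=\phi$ in $\R^d$. Since $\tau$ is constant on each group, $\psi\in H^2(\R^d)\otimes V_\En$. Put
\[
 N_0=\|\phi-\psi\|,\qquad N_1=\|\tau^{-1}\nabla\psi\|,\qquad N^2=N_0^2+N_1^2 .
\]
Integration by parts and Plancherel's theorem give
\begin{equation}\label{eq:psi}
 \ip\phi{\phi-\psi}=N^2,\qquad\|\tau^{-2}\nabla^2\psi\|=\|\tau^{-2}\Delta\psi\|=N_0 .
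\end{equation}

\emph{Step 1: $N$ controls $\phi$.} Let $w=\Pi\psi\in W_h$ and $\epsilon=\psi-w$. As $\Pi\phi=\phi$, both $\|\phi-w\|$ and $\|\epsilon\|$ are at most $N_0$. Since $[\psi]=0$ and $\epsilon$ is orthogonal to $W_h$, we have $[w]=-[\epsilon]$ and
\[
 b(\zeta,w)=b(\zeta,\psi)-b(\zeta,\epsilon)=-(\zeta,\nabla\psi)+([\zeta]\cdot n,\{\epsilon\})_\Gamma\qquad\text{for all }\zeta\in W_h^d .
\]
By \eqref{eq:Dnorm}, the identity $\frac12[\epsilon]^2+2\{\epsilon\}^2=\epsilon_1^2+\epsilon_2^2$ and \eqref{eq:trace},
\[
 \|w\|_D^2\le\frac{\overline\mu}2\|[\epsilon]\|_\Gamma^2+\frac{N_1^2}d+2\overline\mu\|\{\epsilon\}\|_\Gamma^2\le N_1^2+\Ct N_0N_1 .
\]
Hence \eqref{eq:Kfun} yields
\begin{equation}\label{eq:step1a}
 \|\phi\|_Z^2\le(1+\Ct)N^2 .
\end{equation}
The translate $\Omega+L\mathbf e_1$ is disjoint from $\Omega$, and $\phi$ vanishes outside $\Omega$. Comparing $\psi$ with its translate, we therefore also have
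\begin{equation}\label{eq:step1b}
 \|\phi\|\le\|1_\Omega(\phi-\psi)\|+\|1_{\R^d\setminus\Omega}\psi\|+L\|\nabla\psi\|\le\sqrt2N_0+\tau_{\max}LN_1 .
\end{equation}

\emph{Step 2: $\tn v$ controls $N$.} The components of $\mu$ need not belong to $V_\Sp$, so we use a substitute. Let $\mu_\infty=\int_\Sp|\mu|_\infty\dd\mu\ge d^{-1/2}$, and define $\nu\in V_\Sp^d$ by $\nu=\pm(d/\mu_\infty)\mathbf e_i$ on the patch where $\pm\mu_i=|\mu|_\infty$. By the symmetries of the cube,
\[
 P(\mu_i\nu_k)=\delta_{ik},\qquad P(\nu_i\nu_k)=\frac d{\mu_\infty^2}\delta_{ik},\qquad\frac d{\mu_\infty^2}\le d^2 .
\]
Let $\varphi=\tau^{-1}\nu\cdot\nabla\psi\in H^1(\R^d)\otimes V_\Sp\otimes V_\En$, and now write $\epsilon=\varphi-\Pi\varphi$. Then $\Pi\varphi\in V_h$, and \eqref{eq:psi} gives
\[
 \|\varphi\|\le dN_1,\qquad\|\tau^{-1}\nabla\varphi\|\le dN_0,\qquad-(\phi,\mu\cdot\nabla\varphi)=-(\phi,\tau^{-1}\Delta\psi)=N^2 .
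\]
Since $[\varphi]=0$, \eqref{eq:t1} gives $t(v,\varphi)=-(v,\mu\cdot\nabla\varphi)$. Consequently
\[
 N^2=\ip{Tv}{\Pi\varphi}+(Qv,\mu\cdot\nabla\varphi)+t(v,\epsilon).
\]
We evaluate the last term by \eqref{eq:t2}. For each $(\mu,E)$ we have $\mu\cdot\nabla_hv\in V_\Omega$, so the volume term vanishes. The face terms combine to $-(\mu\cdot n[v],\epsilon^{\rm dn})_\Gamma$, where $\epsilon^{\rm dn}=\epsilon_2$ if $\mu\cdot n>0$ and $\epsilon^{\rm dn}=\epsilon_1$ otherwise. By \eqref{eq:trace} and $\|\epsilon\|\le\|\varphi\|$,
\[
 |t(v,\epsilon)|\le\sqrt2\,|v|_J(\Ct d^2N_0N_1)^{1/2}\le d\sqrt{\Ct}\,N|v|_J .
\]
Thus $N^2\le d\big(N_1\|Tv\|+N_0\|Qv\|+\sqrt{\Ct}\,N|v|_J\big)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:step2}
 N^2\le d^2(1+\Ct)\tn v^2 .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:step1a}, \eqref{eq:step1b} and \eqref{eq:step2},
\begin{align*}
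 \|v\|_X^2&\le2\|\phi\|_Z^2+2\|Qv\|^2+2\|Tv\|^2\le\big(\tfrac23C_*+2\big)\tn v^2,\\
 \|v\|^2&=\|\phi\|^2+\|Qv\|^2\le\big(\tfrac13C_*(2+\tau_{\max}^2L^2)+1\big)\tn v^2 .
\end{align*}
Both assertions follow, since $C_*\ge12$.
\end{proof}

\subsection{The two-sweep iteration}

Assume that $\eta<1$, and choose
\begin{equation}\label{eq:tau}
 \tau=\sqrt{(1-\eta^2)\,\sigma_g^-\sigma_g^+}\quad\text{on }I_g,\qquad\lambda=\sqrt{\frac{1-\eta^2}\Lambda}\in(0,1].
\end{equation}
With $Y$ as in \eqref{eq:YZX}, consider the preconditioned Richardson iteration
\begin{equation}\label{eq:iter}
 \begin{aligned}
 u_h^{(n+1)}&=u_h^{(n)}+\mathcal B\big(F-(T+H)u_h^{(n)}\big),\\
 \mathcal B&=\tfrac19(I+T)^{-1}Y(I+T^*)^{-1}(I+T^*Y)(I+HY)^{-1}.
 \end{aligned}
\end{equation}
The constant $C_*$ does not enter its definition.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:standing} and Assumption~\ref{ass:mesh} hold, that $\eta<1$, and that $\tau$ is given by \eqref{eq:tau}. Then \eqref{eq:dg} has a unique solution $u_h$, and for every $u_h^{(0)}\in V_h$ and $n\ge0$ the iterates \eqref{eq:iter} satisfy
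\begin{equation}\label{eq:main}
 \|u_h-u_h^{(n+1)}\|_X\le\rho\,\|u_h-u_h^{(n)}\|_X,\qquad\rho=\Big(1-\frac1{36C_*}\sqrt{\frac{1-\eta^2}\Lambda}\,\Big)^{1/2}.
\end{equation}
Moreover, $\frac15\tn v^2\le\|v\|_X^2\le C_*\tn v^2$ for all $v\in V_h$. The constant $C_*$ depends only on $d$, $\varrho$ and the shape of $\Omega$.
\end{theorem}

\begin{proof}
The norm equivalence is contained in Lemmas~\ref{lem:upper} and \ref{lem:macro}. By \eqref{eq:tau} we have $\lambda\le\tau/\sigma\le(1-\eta^2)/\lambda$, so Lemma~\ref{lem:H} gives
\begin{equation}\label{eq:Hlam}
 2\ip{Hv}v\ge\lambda\big(\|Hv\|^2+\|Qv\|^2\big)\qquad\text{for all }v\in V_h .
\end{equation}
Let $e\in V_h$, and let $z$, $e'$ and $\mathcal N(e)$ be as in Lemma~\ref{lem:id}. Then $Te=z-He'$ and $Qe=Qe'+Qz$. By \eqref{eq:Hlam}, \eqref{eq:id} and $\|z\|\le\|z\|_Y$,
\[
 \tn e^2\le2\big(\|He'\|^2+\|Qe'\|^2\big)+4\|z\|^2+|e|_J^2\le\frac4\lambda\,\mathcal N(e).
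\]
Together with Lemma~\ref{lem:macro}, this proves the coercivity estimate
\begin{equation}\label{eq:coer}
 \|e\|_X^2\le\frac{4C_*}\lambda\,\mathcal N(e).
\end{equation}
If $(T+H)e=0$, then $z=0$, so $\mathcal N(e)=0$ and $e=0$. Hence \eqref{eq:dg} is uniquely solvable.

Now take $e=e^{(n)}$. Since $X^{-1}=(I+T)^{-1}Y(I+T^*)^{-1}$, we have $e^{(n+1)}=e-\frac19\delta$, where $\delta=X^{-1}(I+YT)^*z$. By Lemma~\ref{lem:upper},
\begin{equation}\label{eq:delta}
 \ip{X\delta}v=\ip z{(I+YT)v}\le3\|z\|_Y\|v\|_X\qquad\text{for all }v\in V_h .
\end{equation}
The choice $v=e$ gives $\ip{X\delta}e=\mathcal N(e)$. The choice $v=\delta$, together with \eqref{eq:id}, gives $\|\delta\|_X^2\le9\|z\|_Y^2\le9\mathcal N(e)$. Therefore
\[
 \|e^{(n+1)}\|_X^2=\|e\|_X^2-\tfrac29\mathcal N(e)+\tfrac1{81}\|\delta\|_X^2\le\|e\|_X^2-\tfrac19\mathcal N(e),
\]
and \eqref{eq:main} follows from \eqref{eq:coer}.
\end{proof}

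\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $0<\varepsilon<1$ and
\[
 n\ge72C_*\sqrt{\Lambda/(1-\eta^2)}\,\log(1/\varepsilon).
\]
Then $\|e^{(n)}\|_X\le\varepsilon\|e^{(0)}\|_X$. Likewise, GMRES applied to $\mathcal B(T+H)u_h=\mathcal BF$ in the inner product $\ip{X\cdot}\cdot$ reduces its residual by the factor $\varepsilon$ within $n$ steps.
\end{corollary}

\begin{proof}
We have $\rho^n\le\exp(-n\lambda/(72C_*))\le\varepsilon$. Since $I-\mathcal B(T+H)$ has $X$-norm at most $\rho$, the claim for GMRES follows by comparison with the residual polynomial $(1-x)^n$.
\end{proof}

\subsection{Residual-based \emph{a posteriori} solver error estimation}

The function $z$ of Lemma~\ref{lem:id} can be computed from the residual. It provides an estimator for an approximation produced by any solver.

\begin{theorem}\label{thm:apost}
Under the hypotheses of Theorem~\ref{thm:main}, let $\hat u_h\in V_h$ be arbitrary, and set
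\[
 z=(I+HY)^{-1}\big(F-(T+H)\hat u_h\big),\qquad w=D^{-1}Pz .
\]
Then
\begin{equation}\label{eq:two}
 \frac13\|z\|_Y\le\|u_h-\hat u_h\|_X\le\frac{12C_*}\lambda\|z\|_Y .
\end{equation}
If in addition $\overline\alpha\ge0$, then the corrected approximation $\hat u_h+w$ satisfies
\begin{equation}\label{eq:apostDG}
 \tn{u_h-(\hat u_h+w)}_{DG}\le9\sqrt{C_*/\lambda}\;\|z\|_Y .
\end{equation}
\end{theorem}

\begin{proof}
Let $e=u_h-\hat u_h$. By \eqref{eq:id} and Lemma~\ref{lem:upper},
\[
 \|z\|_Y^2\le\mathcal N(e)\le3\|z\|_Y\|e\|_X .
\]
Combined with \eqref{eq:coer}, this gives \eqref{eq:two} and also $\mathcal N(e)\le36C_*\lambda^{-1}\|z\|_Y^2$.

Since $Yz=z+w$, the corrected error is $\tilde e=e-w=e'+z$. By \eqref{eq:Dnorm}, $|w|_J^2\le\|w\|_D^2\le\|z\|_Y^2$. By \eqref{eq:sbound}, $\ip{Hz}z\le2\|z\|_\sigma^2\le2\lambda^{-1}\|z\|_Y^2$. The quadratic form of $H$ is non-negative, so \eqref{eq:dgcoer} and \eqref{eq:id} give
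\begin{align*}
 \tn{\tilde e}_{DG}^2\le|\tilde e|_J^2+\ip{H\tilde e}{\tilde e}
 &\le2|e|_J^2+2|w|_J^2+2\ip{He'}{e'}+2\ip{Hz}z\\
 &\le2\mathcal N(e)+\frac4\lambda\|z\|_Y^2\le\frac{72C_*+4}\lambda\|z\|_Y^2 .
\end{align*}
This implies \eqref{eq:apostDG}.
\end{proof}

\begin{remark}
In contrast to \eqref{eq:HHR}, the constants here do not involve $r_\gamma$, and \eqref{eq:two} includes a lower bound. They are fully explicit in the setting of Remark~\ref{rem:convex}. For $\overline\alpha\ge0$, Theorems~\ref{thm:main} and \ref{thm:apost} together bound the DGFEM-energy error of the corrected $n$th iterate by $27\sqrt{C_*/\lambda}\,\rho^n\|e^{(0)}\|_X$.
\end{remark}

\subsection{Source iteration}

Lemma~\ref{lem:macro} also sharpens the rate in \eqref{eq:HHR} for the unaccelerated method, by accounting for leakage through $\partial\Omega$. For mono-energetic isotropic scattering, a strict gain is shown in \cite[Theorem~4.6]{CEMP}, and a coercivity constant of order $\sigma^{-2}$ is obtained for the continuous problem in \cite{S2}.

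\begin{corollary}\label{cor:si}
Suppose that \eqref{eq:standing} and Assumption~\ref{ass:mesh} hold and that $\eta<c$. Then source iteration satisfies $\tn{e^{(n+1)}}_a\le c\,\hat c^{\,n}\tn{e^{(0)}}_a$ for all $n\ge0$, where
\[
 \hat c=c\,\Big(1+\frac{1-\eta^2/c^2}{C_*\Lambda(1+\sigma_{\max}^2L^2)}\Big)^{-1/2}<c .
\]
\end{corollary}

\begin{proof}
The solution $u_h$ exists by Theorem~\ref{thm:main}. Define $\hat T:V_h\to V_h$ by $(\sigma\hat Tw,v)=t(w,v)$. We apply Lemma~\ref{lem:macro} with $\tau=\sigma_g^+$ on $I_g$. Then $\sigma\le\tau\le\Lambda\sigma$, and $\|Tv\|\le\|\hat Tv\|_\sigma$ by duality. With $M=C_*\Lambda(1+\sigma_{\max}^2L^2)$, we obtain
\[
 \|v\|_\sigma^2\le M\big(\|\hat Tv\|_\sigma^2+\|Qv\|_\sigma^2+|v|_J^2\big).
\]
Let $\vartheta=1-\eta^2/c^2\in(0,1]$ and $|v|_\vartheta^2=\|v\|_\sigma^2-\vartheta\|Qv\|_\sigma^2$. The error $v=e^{(n+1)}$ satisfies $(I+\hat T)v=\hat Se^{(n)}$, so \eqref{eq:Shat} gives
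\[
 c^2|e^{(n)}|_\vartheta^2\ge\|v\|_\sigma^2+2|v|_J^2+\|\hat Tv\|_\sigma^2\ge|v|_\vartheta^2+\frac\vartheta M\|v\|_\sigma^2\ge\Big(1+\frac\vartheta M\Big)|v|_\vartheta^2 .
\]
Thus $|e^{(n)}|_\vartheta\le\hat c^{\,n}|e^{(0)}|_\vartheta\le\hat c^{\,n}\tn{e^{(0)}}_a$. The first inequality of the last display also gives $\tn{e^{(n+1)}}_a\le c\,|e^{(n)}|_\vartheta$, and the result follows.
\end{proof}

\section{Implementation}\label{sec:impl}

The operator $H$ commutes with $P$ and does not couple different spatial elements. Given the residual $R=F-(T+H)u_h^{(n)}$, one step of \eqref{eq:iter} can therefore be arranged as follows.
\begin{enumerate}
\item Compute $z_0=(I+H)^{-1}R$, one spatial element at a time.
\item Solve $\big(D+(I+H)^{-1}H\big)w=Pz_0$ in $W_h$, and set $z=Qz_0+Dw$.
\item Compute $y=z+w-(I+T^*)^{-1}w$ by an adjoint transport solve.
\item Compute $D^{-1}Py$, and set $u_h^{(n+1)}=u_h^{(n)}+\frac19(I+T)^{-1}(y+D^{-1}Py)$.
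\end{enumerate}
To verify this, put $w=D^{-1}Pz$, so that $(I+HY)z=R$ becomes $z+(I+H)^{-1}Hw=z_0$. The $P$- and $Q$-components of this equation form step (2). Step (3) evaluates $(I+T^*)^{-1}(z+T^*(z+w))$. The estimator of Theorem~\ref{thm:apost} costs one further inner product, because $\|z\|_Y^2=\ip z{z+w}$.

Both diffusion problems are free of the angular variable and are sparse in the mixed form \eqref{eq:D}. The one in step (4) decouples over the energy groups and has constant coefficients in each. The one in step (2) couples the groups through a spatially local term. The operator $I+H$ has the block structure of the scattering matrix plus a mass matrix, and its element blocks can be factorised once. In the absence of up-scattering, the systems in steps (1) and (2) are block triangular with respect to the energy groups. A step of \eqref{eq:iter} is thus more expensive than a step of source iteration, and our bounds count steps with all of these solves performed exactly.

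\section{Conclusions}\label{sec:concl}

For the poly-energetic DGFEM on uniformly star-shaped polytopic meshes, with $c\le1$, $\eta<1$ and a total cross-section of contrast $\Lambda$, we have shown that $O(\sqrt{\Lambda/(1-\eta^2)})$ preconditioned Richardson steps suffice for each digit of accuracy. This replaces the bound $O((1-c)^{-1})$ of \cite{HHR}, and it comes with two-sided \emph{a posteriori} bounds that require no absorption.

The constants have not been optimised, and for mono-energetic isotropic scattering they are far larger than the sharp constant known for the continuous problem \cite{S2}. We report no numerical experiments and do not claim that the dependence on $\eta$ and $\Lambda$ is optimal. Voids, elements of unbounded aspect ratio and inexact inner solves are not covered by Theorem~\ref{thm:main} and remain to be studied.

\end{document}
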